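# Nonlinear De-correlation for Signal-Detection Methods: Exact Null Distributions and Asymptotic Power Under Known Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher Criticism (HC), Berk–Jones (B-J) and other $\phi$-divergence tests detect rare and weak signals among $n$ features. Their finite-sample distributions can be calculated exactly when the input statistics are independent. For correlated statistics, one usually approximates the p-value or de-correlates linearly, which weakens sparse signals. This paper considers the model $Y\sim N(R\beta,R)$ with a known nonsingular correlation matrix $R$. We construct an explicit, deterministic, nonlinear bijection $T$ such that $T(Y)$ has exactly i.i.d. $N(0,1)$ coordinates under the null, for every $n$ and $R$.

For the alternative, suppose that the correlations are bounded away from $\pm1$, and that signals of size $O(\sqrt{\log n})$ occur independently with probability at most $n^{-\alpha}$, $\alpha>1/2$. If $\|R\|=n^{o(1)}$, then below, on and slightly above the detection boundary, $T(Y)$ is polynomially close in total variation to the independent normal mixture with the same signals. If $R$ has bounded absolute row sums and the signals are identically distributed, then at any fixed level the $\phi$-divergence tests with index in $[-1,2]$ have the same power as under independence, up to a polynomially small error, at any distance from the boundary. No linear de-correlation has this property, even for autoregressive correlation.

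## 1. Introduction

Many large studies ask whether a group of features contains any signal, when the signals are too rare and too weak to be found one at a time. HC, B-J and the $\phi$-divergence tests attain the detection boundary for this problem [4, 6, 9, 10]. A standard application is a gene-based association study. The features are the SNPs of a gene, and thousands of genes are tested, so p-values must be accurate far into the tail.

Zhang, Jin and Wu [22] calculated the null and alternative distributions of a general family of goodness-of-fit (GOF) tests containing these methods, for every finite $n$. The calculation needs independent inputs. SNP statistics are correlated, so their data analysis first multiplies by the inverse square root of the covariance matrix. This restores the null distribution, but each signal is weakened and spread over its neighbors. Two questions remain: 1) can correlated statistics be made exactly independent without weakening sparse signals, and 2) is the power calculation for independent data then still valid?

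### 1.1. Limitations of current methods

Current methods are of two types. The first type keeps the correlated statistics. Hall and Jin [8] showed that innovated HC attains the detection boundary for Toeplitz correlation with polynomial decay. Arias-Castro, Candès and Plan [1] found the boundary for regression designs in which most pairs of predictors are weakly correlated. These results give neither exact p-values nor the power on the boundary.

For p-values, the generalized HC and B-J tests [2, 18] use approximations. Zhang and Wu [23] give an exact formula for equal correlation and approximations otherwise, and Qiu [16] gives a limiting null distribution for HC. The Kac–Rice test [19] is exact, but it concerns the largest statistic and does not supply inputs for a GOF test. Direct simulation needs a number of draws inversely proportional to the significance level.

The second type applies a matrix $W$ with $WRW'=I$ [8, 11, 22]. The p-value is then exact, but the signals lose strength [8, 23]. One can instead keep only a weakly correlated subset of the features. This may preserve the detection boundary while discarding most signals, so the boundary is too coarse a standard here. We compare the power itself.

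### 1.2. Our contribution

This paper makes two contributions. First, it gives a nonlinear de-correlation $T$ that is exact under the null for every known nonsingular $R$ and every $n$ (Theorem 3.1). It uses no randomization and no information about the signals. Every exact p-value calculation for independent data therefore applies to correlated Gaussian data.

Second, it shows that the same map preserves sparse alternatives. The results below concern independently located signals and correlations bounded away from $\pm1$.

* Under a bound on the largest eigenvalue of $R$, the whole testing problem reduces in total variation to the independent one, up to slightly above the detection boundary (Theorem 3.3). No decay or sparsity of $R$ is needed, nor a lower bound on its eigenvalues.
* Under bounded absolute row sums, an entropy bound holds at any distance from the boundary (Theorem 3.4). For identically distributed signals of size $O(\sqrt{\log n})$, it extends the power calculation of [22] to correlated data for HC, B-J and the other $\phi$-divergence tests (Corollary 3).

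Theorem 3.2 treats fixed signals, and Theorem 3.5 shows that nonlinearity is necessary. To our knowledge, no earlier de-correlation is exact under the null and also preserves the sparse alternative in this sense.

Several tools are borrowed. The construction combines Plackett's identity [15] with Moser's method of transporting one density to another by a flow [13]. The entropy bound follows Yau's relative entropy method [21] and uses a change of variables of Ramer's type [17]. Maps that match both hypotheses in total variation are familiar from average-case reductions [5]. The new ingredient is a data-dependent division of the flow between the two members of each correlated pair.

Section 2 formulates the problem and describes the map. Section 3 states the results, and Section 4 discusses their limits. The proofs and lemmas are in the Appendix.

## 2. Problem Formulation and General Strategy

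### 2.1. Background on Detection of Weak and Sparse Signals

The standard independent model is
$$H_0: X_i\overset{\text{i.i.d.}}{\sim}N(0,1),\qquad H_1: X_i\overset{\text{i.i.d.}}{\sim}(1-\epsilon)N(0,1)+\epsilon N(\mu,1).$$
For $\epsilon=n^{-\alpha}$ and $\mu=\sqrt{2r\log n}$, the detection boundary [6, 9] is
$$r^\star(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha\le3/4,\\ (1-\sqrt{1-\alpha})^2,&3/4<\alpha<1.\end{cases}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered two-sided p-values $2\Phi(-|X_i|)$. The GOF family of [22] consists of the statistics $\sup f(i/n,p_{(i)})$, with a possibly truncated supremum. Its main members are the one-sided $\phi$-divergence statistics
$$S_{n,s}=\max_{1\le i\le n/2}f_s(i/n,p_{(i)}),\qquad f_s(x,y)=\operatorname{sign}(x-y)\sqrt{2n\mathcal D_s(x,y)},\tag{1}$$
where
$$\mathcal D_s(x,y)=\frac{1-x^sy^{1-s}-(1-x)^s(1-y)^{1-s}}{s(1-s)},$$
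extended by continuity to $s=0,1$. Here $s=2$ gives HC and $s=1$ gives B-J.

### 2.2. Study Formulation

We observe
$$Y\sim N(R\beta,R),\tag{2}$$
where $R$ is a known positive definite correlation matrix, and we test $H_0:\beta=0$.

This is the law of the marginal statistics in a Gaussian linear model with standardized predictors. It also covers the correlated-noise model $V\sim N(\theta,\Sigma)$ of [8]. There, with $D=\operatorname{diag}(\Sigma^{-1})$, the innovated vector $Y=D^{-1/2}\Sigma^{-1}V$ satisfies (2) with $R=D^{-1/2}\Sigma^{-1}D^{-1/2}$ and $\beta=D^{1/2}\theta$.

The benchmark is the independent model with the same signals:
$$X\sim N(\beta,I).$$
Under the mixture alternative, the $\beta_i$ are independent and
$$\beta_i\sim(1-\epsilon)\delta_0+\epsilon G_i,\qquad 0<\epsilon\le n^{-\alpha},\qquad \tfrac12<\alpha\le1.\tag{3}$$
Here $n\ge4$, and each $G_i$ is a distribution on $[-M,M]\setminus\{0\}$ with $M\ge1$. The laws $\mathcal L(Y)$ and $\mathcal L(X)$ then include the averaging over $\beta$.

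### 2.3. De-correlation Strategy

Put $A=R-I$ and $R_t=I+(1-t)A$ for $0\le t\le1$. Let $\varphi_t$ be the density of $N(0,R_t)$. Plackett's identity gives
$$\partial_t\varphi_t=-\sum_{i<j}A_{ij}\,\partial_i\partial_j\varphi_t.\tag{4}$$

The term for the pair $\{i,j\}$ can be produced by moving $y_i$, by moving $y_j$, or by sharing the movement between them. Equal shares lead to the linear map $R^{-1/2}$ used in [22]. The key observation is that the shares may depend on the data. We give almost all of the movement to the coordinate that is smaller in absolute value.

Specifically, let $\langle u\rangle=\sqrt{1+u^2}$ and define
$$\chi_{ij}(y)=\Phi(\langle y_j\rangle-\langle y_i\rangle),\qquad v_i(t,y)=\sum_{j\ne i}A_{ij}\left\{\partial_j\chi_{ij}(y)-\chi_{ij}(y)(R_t^{-1}y)_j\right\}.\tag{5}$$
Note that $\chi_{ij}+\chi_{ji}=1$. The map is $T=T_1$, where
$$\frac{d}{dt}T_t(y)=v(t,T_t(y)),\qquad T_0(y)=y.\tag{6}$$
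A coordinate that is much larger than its correlated neighbors hardly moves, and the neighbors absorb the de-correlation. After one eigendecomposition of $R$, each evaluation of $v$ costs $O(n^2)$ operations.

The following notation is used throughout.

* *(N1)* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. TV and KL are the total variation distance and the relative entropy.
* *(N2)* $\rho<1$ is an upper bound for $\max_{i\ne j}|R_{ij}|$, and $c_0=(1-\rho)^2(2\alpha-1)/16$.
* *(N3)* $\ell_i(x)=\int e^{ux-u^2/2}\,G_i(du)$. The strength of the alternative (3) is measured by
$$J=n\max_i\int\min\{\epsilon\ell_i(x),\epsilon^2\ell_i(x)^2\}\,\varphi(x)\,dx\ \le\ n\epsilon.$$

## 3. Analytical Results

### 3.1. Exact Calculations

The first theorem places no restriction on the dimension or on the strength of the correlation.

**Theorem 3.1.** *For every positive definite correlation matrix $R$, each $T_t$ is a smooth bijection of $\mathbb R^n$ that carries $N(0,R)$ to $N(0,R_t)$. In particular, $T(Y)\sim N(0,I)$ under $H_0$.*

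It is immediate from (5) that $T$ is the identity when $R=I$, and that it acts separately on uncorrelated blocks. It is also equivariant under relabeling and sign changes of the features. Thus the ordered two-sided p-values of $T(Y)$ do not depend on the order of the SNPs or the coding of their alleles.

**Corollary 1.** *Under $H_0$ in (2), every GOF statistic computed from $T(Y)$ has exactly its null distribution for independent data. This holds for every $n$, every $f$ and every truncation.*

Its p-value can therefore be obtained by the methods of [12, 22], however small it is.

### 3.2. Approximating the Alternative Distributions

We begin with a bound for fixed signals.

**Theorem 3.2.** *For every positive definite correlation matrix $R$ and every fixed $\beta$,*
$$\mathrm{TV}\big(\mathcal L(T(Y)),N(\beta,I)\big)\le3\sum_i|\beta_i|\Big(\sum_{j\ne i}R_{ij}^2\,e^{-\Delta_{ij}^2/9}\Big)^{1/2},$$
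*where $\Delta_{ij}=\min_{0\le t\le1}\big(\langle(R_t\beta)_i\rangle-\langle(R_t\beta)_j\rangle\big)_+$.*

For one signal of size $\mu$ at location $i$, we have $\Delta_{ij}\ge(1-\rho)|\mu|-1$ and $\sum_jR_{ij}^2\le\|R\|$. The bound is then at most $4|\mu|\,\|R\|^{1/2}e^{-(1-\rho)^2\mu^2/36}$.

Theorem 3.2 adds one error for each signal, which is too crude when there are many weak signals. For the mixture alternative, most of these errors cancel.

**Theorem 3.3.** *Assume (2), (3) and $\|R\|\le K$. With (N2) and (N3), there is an absolute constant $C$ such that*
$$\mathrm{TV}\big(\mathcal L(T(Y)),\mathcal L(X)\big)\le(KM\log n)^C\,n^{-c_0/2}(1+J)^{1/2}.$$

Since $T$ is a bijection, tests based on $Y$ correspond one-to-one to tests based on $X$. Corresponding tests have exactly the same level, and their powers differ by at most this bound.

To see the range of the theorem, take $G_i=\delta_\mu$, $\mu=\sqrt{2r\log n}$ and $\epsilon=n^{-\alpha}$. Splitting the integral in (N3) at $x_*=\mu/2+\log(1/\epsilon)/\mu$ gives
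$$J=n\epsilon^2e^{\mu^2}\Phi(x_*-2\mu)+n\epsilon\,\Phi(\mu-x_*)=n^{\nu(\alpha,r)+o(1)},$$
where
$$\nu(\alpha,r)=\begin{cases}1-2\alpha+2r,&r\le\alpha/3,\\ 1-(\alpha+r)^2/(4r),&\alpha/3\le r\le\alpha,\\ 1-\alpha,&r\ge\alpha.\end{cases}$$
The exponent $\nu$ is continuous and nondecreasing in $r$, and it vanishes at $r^\star(\alpha)$. This yields the next corollary.

**Corollary 2.** *In this setting, fix $\alpha\in(1/2,1)$ and $\rho<1$, and let $\|R\|=n^{o(1)}$. If $\nu(\alpha,r)<c_0$, then every test has the same power on $T(Y)$ as on $X$, up to an error $n^{-(c_0-\nu)/2+o(1)}$. The Neyman–Pearson powers for $Y$ and $X$ agree up to the same error. The condition holds for all $r\le r^\star(\alpha)$ and on an interval above $r^\star(\alpha)$.*

Far above the boundary, the bound of Theorem 3.3 exceeds one. There we use relative entropy, under a stronger condition on $R$.

**Theorem 3.4.** *Assume (2), (3) and $\max_i\sum_j|R_{ij}|\le K$. With (N2) and (N3), there is a constant $C=C(K,\rho)$ such that*
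$$\mathrm{KL}\big(\mathcal L(T(Y))\,\|\,\mathcal L(X)\big)\le e^{CM}n^{-c_0}(1+J).$$

The condition allows banded matrices, blocks of bounded size, and polynomial decay with exponent above one. For $M=O(\sqrt{\log n})$ and large $J$, the error is a vanishing fraction of $J$. This is enough to transfer power.

**Corollary 3.** *Fix $K,\rho,\alpha$ and $B$. Assume the conditions of Theorem 3.4, with $G_1=\dots=G_n$ and $M\le B\sqrt{\log n}$. For $n\ge n_0(K,\rho,\alpha,B)$, every $s\in[-1,2]$ and every level $a\in[n^{-c_0/4},1)$, the exact level-$a$ test based on (1) satisfies*
$$\big|P\{\text{reject using }T(Y)\}-P\{\text{reject using }X\}\big|\le n^{-c_0/5}.$$
*The Neyman–Pearson powers for $Y$ and $X$ obey the same bound.*

The second probability is the power under an i.i.d. alternative, which is the quantity calculated in [22]. Comparisons between these tests under independence therefore carry over, with the stated error.

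### 3.3. Comparison with Linear De-correlation

The last theorem shows that no choice of matrix can replace $T$. Write $\mathbf e_i$ for the $i$th coordinate vector.

**Theorem 3.5.** *Fix $a\in(0,1)$ and $\vartheta\in(0,\pi/2)$. Put $\gamma=\cos(\frac12\min\{\vartheta,\frac\pi2-\vartheta\})$, fix $r\in(1,\gamma^{-2})$, and let $\mu=\sqrt{2r\log n}$. Let $W$ be any $n\times n$ matrix with $WRW'=I$.*

*(a) If $|R_{jk}|=\cos\vartheta$, then for some $i\in\{j,k\}$, every level-$a$ test based on the ordered two-sided p-values of $WY$ has power at most $a+o(1)$ against $\beta=\mu\mathbf e_i$. The $o(1)$ term depends only on $n,r,\vartheta$.*

*(b) Let $R_{ij}=(\cos\vartheta)^{|i-j|}$, $\epsilon=1/n$ and $G_i=\delta_\mu$. Then HC at level $a$ applied to $T(Y)$ has limiting power $1-(1-a)/e$, which is the largest possible. Every test in (a) has power at most $1-3(1-a)/(2e)+o(1)$.*

## 4. Discussion

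For known Gaussian correlation, one transformation makes all null calculations for independent data exact. Under the conditions of Section 3.2, it also preserves the power asymptotically.

The two conclusions have different scope. The null result holds for every $n$. The power bounds have a small exponent $c_0$ and unoptimized constants, so they do not certify accuracy at the size of a typical gene. We report no simulations, and all results concern the exact solution of (6). A numerical solver adds its own error.

The map is designed for the global null. When signals are present, a single coordinate of $T(Y)$ need not give an exact p-value for its own feature. We have not treated estimated correlation or non-Gaussian statistics, and clustered signals are covered only by Theorem 3.2. Whether Corollary 3 holds under a bound on $\|R\|$ alone is left open.

## Appendix A. Proofs

Let $\pi$ be the law of $\beta$. It is a point mass in Theorem 3.2 and is given by (3) in Theorems 3.3 and 3.4. Let $Q_t$ be the joint law under which
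$$\beta\sim\pi,\qquad z\sim N(0,R_t)\text{ independently},\qquad y=R_t\beta+z,\qquad x=\beta+z.$$
Expectations are under $Q_t$ unless stated otherwise. The density of $y$ is $\varphi_tL_t$, where
$$L_t(y)=\int\exp(\beta'y-\beta'R_t\beta/2)\,\pi(d\beta).$$
This is the density of $Y$ at $t=0$ and of $X$ at $t=1$.

Call a vector $b$ *admissible* if:

* each $b_i$ is a bounded function of $(x_i,\beta_i)$, smooth in $x_i$, with bounded derivative $b_i'$;
* $\mathbb E[b_i\mid y]=\mathbb E[\beta_i\mid y]$ under every $Q_t$.

For such $b$, define
$$U_j=\sum_iA_{ij}b_i\chi_{ij}(y),\qquad \delta(U)=U'R_t^{-1}z-\operatorname{div}U,\qquad \Psi=\delta(U)+\beta'U-\tfrac12\beta'A\beta.$$
Derivatives are taken in $z$ with $\beta$ fixed. Since $A_{jj}=0$, the Jacobian $\nabla U$ has entries
$$\partial_iU_j=A_{ij}(b_i'\chi_{ij}+b_i\partial_i\chi_{ij})\quad(i\ne j),\qquad \partial_jU_j=\sum_iA_{ij}b_i\partial_j\chi_{ij}.\tag{7}$$

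The function $q(d)=\exp(-d_+^2)$ is nonincreasing and 1-Lipschitz, and
$$q(d)\le e^{-\lambda d+\lambda^2/4}\qquad(\lambda\ge0).\tag{8}$$
With $q_{ij}=q(\langle y_i\rangle-\langle y_j\rangle)$, we have
$$\chi_{ij}^2,\ (\partial_i\chi_{ij})^2,\ (\partial_j\chi_{ij})^2\ \le\ q_{ij}.\tag{9}$$

Under (3) we also write
$$\sigma_i=1\{\beta_i\ne0\},\qquad\kappa_i=\min\{1,\epsilon\ell_i(x_i)\},\qquad w_i=\kappa_i^2+\sigma_i\kappa_i,\qquad \bar b_i=\frac{\epsilon\ell_i'(x_i)}{1-\epsilon+\epsilon\ell_i(x_i)},$$
$$m_{ji}=\sum_{k\ne i}(R_t)_{jk}\beta_k,\qquad\tau=\sqrt{(2\alpha-1)\log n},\qquad\eta=n^{-c_0}(1+J).$$
Note that $\epsilon\le1/2$, and that $\epsilon$, $n\epsilon^2$ and $n^{1/2-\alpha}$ are all at most $n^{-c_0}$.

We use the standard entropy inequalities
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F,\qquad P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{10}$$

### A.1. Proofs of the Main Theorems

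#### A.1.1. Proof of Theorem 3.1

The field $v$ is smooth. It grows at most linearly in $y$, because $R_t^{-1}$, $\chi_{ij}$ and $\partial_j\chi_{ij}$ are bounded. Hence (6) defines diffeomorphisms $T_t$ for all $t\in[0,1]$.

By (5), $\varphi_tv_i=\sum_jA_{ij}\partial_j(\chi_{ij}\varphi_t)$. Together with (4), this gives
$$\operatorname{div}(\varphi_tv)=\sum_{i<j}A_{ij}\,\partial_i\partial_j\{(\chi_{ij}+\chi_{ji})\varphi_t\}=-\partial_t\varphi_t.$$
By Liouville's formula, $\varphi_t(T_t(y))\det\nabla T_t(y)$ is therefore constant in $t$, and so equals $\varphi_0(y)$. The change-of-variables formula finishes the proof. ∎

#### A.1.2. Proof of Theorem 3.2

Take $b=\beta$. Since $\chi_{ij}+\chi_{ji}=1$, we have $\beta'U=\beta'A\beta/2$. Thus
$$\Psi=\sum_i\beta_i\,\delta(U^{(i)}),\qquad U^{(i)}_j=A_{ij}\chi_{ij}.$$
The component $U^{(i)}_j$ depends only on $z_i$ and $z_j$, and $U^{(i)}_i=0$. Hence $\operatorname{tr}\{(\nabla U^{(i)})^2\}=\sum_jA_{ij}^2(\partial_j\chi_{ij})^2$. Lemma 2(a) and (9) give
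$$\mathbb E\,\delta(U^{(i)})^2\le\frac2t\sum_jA_{ij}^2\,\mathbb Eq_{ij}.$$

If $\Delta_{ij}>0$, then $\langle y_i\rangle-\langle y_j\rangle\ge\Delta_{ij}-|z_i|-|z_j|$. Also $\mathbb Ee^{\lambda(|z_i|+|z_j|)}\le4e^{2\lambda^2}$. Taking $\lambda=2\Delta_{ij}/9$ in (8) gives $\mathbb Eq_{ij}\le4e^{-\Delta_{ij}^2/9}$. This is also true if $\Delta_{ij}=0$.

Lemma 1(a) now yields the result, with constant $\frac12\sqrt8\int_0^1t^{-1/2}dt<3$. ∎

#### A.1.3. Proof of Theorem 3.3

Put $\Lambda=KM\log n$. Write $f\lesssim g$ when $f\le\Lambda^Cg$ for an absolute $C$. We may assume $\Lambda^{20}\le n^{c_0}$, since otherwise the theorem is trivial. This forces $\log n>1000$. We use repeatedly that $\|A\|\le K$, $|(R_t)_{ij}|\le|R_{ij}|$ and $\sum_jR_{ij}^2\le K$.

Take $b=\bar b$. By Lemma 3(a), it is admissible and $b_i^2+b_i'^2\lesssim w_i$. By Lemmas 1(a) and 2(a), it suffices to show, uniformly in $t$, that
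$$\mathbb E|U|^2+\mathbb E\|\nabla U\|_F^2\lesssim\eta,\qquad\mathbb E|\beta'U|+\mathbb E|\beta'A\beta|\lesssim\eta^{1/2}.\tag{11}$$

*Step 1: direct estimates.* We have $|\mathbb E\beta|^2\le n\epsilon^2M^2$ and $\operatorname{Var}\beta_i\le\epsilon M^2$. Hence $\mathbb Em_{ji}^2\lesssim\epsilon+n\epsilon^2\le2n^{1-2\alpha}$. Since $m_{ji}$ is independent of $w_i$, Lemma 3(b) and (c) give
$$\mathbb E[w_i|m_{ji}|]\lesssim\eta/n\quad\text{for all }i,j,\qquad\mathbb E[w_iq_{ij}]\lesssim\eta/n\quad\text{for }i\ne j.\tag{12}$$
By (7), (9) and $\|A\|_F^2\le nK$, the off-diagonal entries of $\nabla U$ contribute $\lesssim\eta$ to (11).

Next, split $\beta$ into its mean and its centered part. As $A$ has zero diagonal,
$$\mathbb E(\beta'A\beta)^2\lesssim(n\epsilon^2)^2+n\epsilon^3+n\epsilon^2\lesssim\eta.$$

For the remaining terms, let $\psi$ be either $\Phi$ or $\varphi$, and set
$$F_j(u)=\sum_iA_{ij}b_i\,\psi(u-\langle y_i\rangle),\qquad F_j^*=F_j(\langle y_j\rangle).$$
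Then $U_j=F_j^*$ for $\psi=\Phi$, and $|\partial_jU_j|\le|F_j^*|$ for $\psi=\varphi$. It remains to bound $\sum_j\mathbb E(F_j^*)^2$ and $\sum_j\mathbb E|\beta_jF_j^*|$.

*Step 2: a maximal bound.* For $u\ge1$, let $S_j(u)=\sup_{[0,u]}|F_j|$. Then $S_j(u)^2\le\int_0^u(2F_j^2+F_j'^2)$. Also $2\psi(-d)^2+\psi'(-d)^2\le3e^{-d_+^2/2}$. The spectral bound on $A$ therefore gives
$$\sum_jS_j(u)^2\le3K^2u\sum_ib_i^2\exp\{-(\langle y_i\rangle-u)_+^2/2\}.$$

Put $u_0=\tau/2+2$. Since $y_i=x_i+m_{ii}$, the exponential at $u=u_0$ is at most
$$\exp\{-(|x_i|-u_0)_+^2/2\}+|m_{ii}|.$$
For $|x_i|>\tau$, the first term is at most $e^{2-\tau^2/16}\le8n^{-c_0}$. Lemma 3(b) and (12) now yield
$$\sum_j\mathbb ES_j(u_0)^2\lesssim\eta,\qquad\sum_j\mathbb ES_j(u)^2\lesssim uJ\quad(u\ge1).\tag{13}$$

*Step 3: separating $y_j$ from the distant coordinates.* Fix $j$. Let $\theta=1/(10M\log n)$ and $\mathcal N=\{k:|R_{jk}|>\theta\}$. Then $j\in\mathcal N$ and $|\mathcal N|\le K/\theta^2\lesssim1$.

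Let $m^\circ=\sum_{k\notin\mathcal N}(R_t)_{jk}\beta_k$ and $\lambda=10\log n$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{\pm\lambda m^\circ}\le\exp\big(\lambda\epsilon M\sqrt{nK}+\lambda^2\epsilon M^2K\big)\le e.$$
Thus $P(|m^\circ|>1)\le2e\,n^{-10}$.

Draw independent copies $\tilde z_j$ and $\tilde\beta_{\mathcal N}$. Set $\tilde\beta_k=\beta_k$ for $k\notin\mathcal N$, and
$$\tilde z=z+(\tilde z_j-z_j)R_t\mathbf e_j.$$
The vector $z-z_jR_t\mathbf e_j$ is independent of $z_j$. Hence $(\tilde\beta,\tilde z)$ has the law of $(\beta,z)$ and is independent of $(\beta_{\mathcal N},z_j)$. A tilde marks any quantity computed from $(\tilde\beta,\tilde z)$.

The event
$$E_1=\{\max(|z_j|,|\tilde z_j|)>\log n\}\cup\{|m^\circ|>1\}$$
has probability at most $10n^{-10}$. Outside $E_1$, we have $\langle y_j\rangle\le u_1:=2+\log n+MK/\theta^2$. Moreover, for $i\notin\mathcal N$,
$$|x_i-\tilde x_i|\le2|R_{ij}|\log n\le1/M,\qquad|y_i-\tilde y_i|\lesssim\sum_{k\in\mathcal N}|R_{ik}|.$$
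By Lemma 3(a), for such $i$ and all $u$,
$$\big|b_i\psi(u-\langle y_i\rangle)-\tilde b_i\psi(u-\langle\tilde y_i\rangle)\big|\lesssim\tilde\kappa_i\sum_{k\in\mathcal N}|R_{ik}|.$$
Consequently, outside $E_1$,
$$|F_j^*|\lesssim\sum_{i\in\mathcal N\setminus\{j\}}|b_i|q_{ij}^{1/2}+Z_j,\tag{14}$$
where
$$Z_j=\tilde S_j(u_1)+\sum_{i\in\mathcal N}\tilde\kappa_i+\sum_{k\in\mathcal N}\sum_i|A_{ij}||R_{ik}|\tilde\kappa_i.$$
The variable $Z_j$ is independent of $(\beta_{\mathcal N},z_j)$. We have $\sum_i|A_{ij}||R_{ik}|\le K$ and $\mathbb E\kappa_i^2\le3J/n$. Minkowski's inequality and (13) therefore give $\sum_j\mathbb EZ_j^2\lesssim J$.

*Step 4: conclusion.* Let $E_2=\{|z_j|>\tau/2\}\cup\{\beta_{\mathcal N}\ne0\}$. This event is independent of $Z_j$, and
$$P(E_2)\le2e^{-\tau^2/8}+\epsilon|\mathcal N|\lesssim n^{-c_0}.$$
Outside $E_1\cup E_2$, we have $\langle y_j\rangle\le u_0$. On $E_2\setminus E_1$ we use (14), and on $E_1$ we use $|F_j^*|\le M\sqrt{nK}$. Thus
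$$\mathbb E(F_j^*)^2\lesssim\mathbb ES_j(u_0)^2+\sum_{i\in\mathcal N\setminus\{j\}}\mathbb E[w_iq_{ij}]+n^{-c_0}\mathbb EZ_j^2+n^{-9}.$$
By (12) and (13), the sum over $j$ is $\lesssim\eta$.

Finally, $\beta_j$ is independent of $Z_j$ and of $b_i$ for $i\ne j$, and $\mathbb E|b_i|\le\epsilon M$. So (14) gives
$$\sum_j\mathbb E|\beta_jF_j^*|\lesssim n\epsilon^2+\epsilon\sum_j\mathbb EZ_j+n^{-8}\lesssim n^{1/2-\alpha}(1+J)^{1/2}\le\eta^{1/2}.$$
This proves (11). ∎

#### A.1.4. Proof of Theorem 3.4

Constants in this proof depend only on $K$ and $\rho$. The derivative of $\bar b_i$ can be of order $M^2$, which would cost a power of $n$ in Gronwall's inequality. We therefore use different weights.

Fix a smooth $h:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Set
$$h_i=h\big(M^{-1}\log(\epsilon\ell_i(x_i))\big),\qquad b_i=(1-h_i)\beta_i+h_i\bar b_i,\qquad g_i=b_i^2+b_i'^2.$$
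By Lemma 3(a), $\mathbb E[b_i\mid y,\beta_{-i}]=\bar b_i$, so $b$ is admissible.

Since $|(\log\ell_i)'|\le M$, we have $|h_i'|\le C$. Also $\kappa_i\le e^{-M}$ where $h_i\ne0$, and $\kappa_i\ge e^{-2M}$ where $h_i\ne1$ or $h_i'\ne0$. Lemma 3(a) then gives
$$|b_i|\le M,\qquad|b_i'|\le CM,\qquad g_i\le e^{CM}w_i,\qquad\mathbb E|b_i|\le2\epsilon M.\tag{15}$$

By (7), the absolute row and column sums of $\nabla U$ are at most $C_1M$. Hence $\|\nabla U\|\le C_1M$. By (9) and the Cauchy–Schwarz inequality,
$$|U|^2+\|\nabla U\|_F^2\le CV_1,\qquad V_1=\sum_{i,j}|A_{ij}|g_iq_{ij}.$$
Let $H(t)$ and $P_t$ be as in Lemma 1(b). Apply Lemma 2(b) conditionally on $\beta$, with $\lambda=\sqrt t/(2C_1M)$, and then apply (10). This gives
$$\mathbb E_{P_t}\delta(U)\le Ct^{-1/2}\{MH(t)+M^{-1}\mathbb E_{P_t}V_1\}.\tag{16}$$

We now bound the remaining terms by a sum over pairs. For $i\ne k$, let
$$\omega_{ik}=\sum_j|A_{ij}|(|R_{ik}|+|R_{jk}|).$$
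Then $\omega_{ik}\ge|A_{ik}|$, and the row and column sums of $\omega$ are at most $2K^2$. Lemma 3(c) gives
$$q_{ij}\le\bar q_{ij}+M\sum_{k\ne i}(|R_{ik}|+|R_{jk}|)\sigma_k.$$
It follows that
$$M^{-1}V_1+|\beta'U|+|\beta'A\beta|\le V:=\sum_{i\ne j}\omega_{ij}f_{ij},\tag{17}$$
where $f_{ij}=g_i(\bar q_{ij}+\sigma_j)+(|b_i|+|\beta_i|)|\beta_j|$.

Each $f_{ij}$ depends only on $(z_i,z_j,\beta_i,\beta_j)$ and lies in $[0,CM^2]$. By (15) and Lemma 3,
$$\mathbb E_{Q_t}V\le e^{CM}(\eta+\epsilon J+n\epsilon^2)\le3e^{CM}\eta.$$
Lemma 4 with $\lambda=1/M$ and (10) give
$$\mathbb E_{P_t}V\le MH(t)+M\log\mathbb E_{Q_t}e^{V/M}\le MH(t)+e^{CM}\eta.$$
Combining this with (16), (17) and Lemma 1(b), we obtain
$$H'(t)\le Ct^{-1/2}\{MH(t)+e^{CM}\eta\},\qquad H(0)=0.$$
Since $t^{-1/2}$ is integrable, Gronwall's inequality gives $H(1)\le e^{CM}\eta$, with a larger $C$. ∎

#### A.1.5. Proof of Corollary 3

Here $e^{CM}=n^{o(1)}$. If $J\le n^{c_0/2}$, Theorem 3.4 and Pinsker's inequality bound the total variation distance by $n^{-c_0/4+o(1)}$. Both claims follow.

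Suppose $J>n^{c_0/2}$. By Lemma 5(a), the critical value is at most $3n^{c_0/6}$ for large $n$. By Lemma 5(b), the test applied to $X$ accepts with probability at most $\exp(-cJ/\log n)$. By (10) and Theorem 3.4, the test applied to $T(Y)$ accepts with probability at most
$$\frac{n^{-c_0+o(1)}(1+J)+\log2}{cJ/\log n}\le n^{-c_0/2+o(1)}.$$
Both powers are thus within $n^{-c_0/5}$ of one, and so are the two Neyman–Pearson powers. ∎

#### A.1.6. Proof of Theorem 3.5

(a) Let $u_i=WR\mathbf e_i$. Since $W'W=R^{-1}$, the vectors $u_j$ and $u_k$ have unit length and span lines at angle $\vartheta$. Two coordinate axes meet at angle $0$ or $\pi/2$. By the triangle inequality for angles, some $i\in\{j,k\}$ has $\|u_i\|_\infty\le\gamma$.

For this $i$, we have $WY\sim N(\theta,I)$ with $|\theta|=\mu$ and $\|\theta\|_\infty\le\gamma\mu$. The power is unchanged if $\theta$ undergoes a uniformly random permutation and independent random sign changes. We show that the resulting mixture is within $o(1)$ of $N(0,I)$ in total variation.

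First set to zero the entries with $|\theta_l|\le1/\log n$. Given the permutation, the $\chi^2$-divergence of this change is
$$\prod_{|\theta_l|\le1/\log n}\cosh(\theta_l^2)-1\le\exp\{\mu^2/(2\log^2n)\}-1\to0.$$

At most $\mu^2\log^2n$ entries remain, and we remove them one at a time. Condition on all signs and on the positions of the other remaining entries. The entry $\theta_l$ is then uniform over $n'\ge n/2$ positions. Removing it changes the law in total variation by at most $\mathbb E|\Xi|$, where
$$\Xi=\frac1{n'}\sum_{m=1}^{n'}\big(e^{\theta_l\xi_m-\theta_l^2/2}-1\big),\qquad\xi_m\overset{\text{i.i.d.}}{\sim}N(0,1).$$
Choose $p\in(1,2]$ with $p\gamma^2r<1$. The von Bahr–Esseen inequality [20] bounds the $p$th absolute moment of a sum of independent centered variables by twice the sum of their $p$th absolute moments. Hence
$$\mathbb E|\Xi|^p\le Cn^{1-p}e^{p(p-1)\theta_l^2/2}\le Cn^{-(p-1)(1-p\gamma^2r)}.$$
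The total cost of the removals tends to zero.

(b) The probabilities of no signal and of exactly one signal both tend to $1/e$. The first fact shows that no level-$a$ test has limiting power above $1-(1-a)/e$.

If $X$ contains a signal, then $p_{(1)}\le n^{-r+o(1)}$ with probability tending to one. In that case $S_{n,2}\ge n^{(r-1)/2-o(1)}$, while the critical value is $n^{o(1)}$ by Lemma 5(a). So HC on $X$ attains the upper limit. Theorem 3.3, with $\alpha=1$ and $J\le1$, transfers this to $T(Y)$.

For $WY$, apply (a) to the pairs $\{1,2\},\{3,4\},\dots$. It gives at least $\lfloor n/2\rfloor$ locations at which a single signal is missed with probability at least $1-a-o(1)$. These add at least $(1-a)/(2e)-o(1)$ to the type II error. ∎

### A.2. Fundamental Lemmas and Proofs

**Lemma 1.** *Let $b$ be admissible.*

*(a) $\mathrm{TV}(\mathcal L(T(Y)),\mathcal L(X))\le\frac12\int_0^1\mathbb E_{Q_t}|\Psi|\,dt$.*

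*(b) Let $P_t$ be the law obtained by drawing $y$ from $\mathcal L(T_t(Y))$ and then $\beta$ from $Q_t(\cdot\mid y)$. Put $H(t)=\mathrm{KL}(P_t\|Q_t)$. Then $H$ is continuously differentiable, and*
$$H(0)=0,\qquad H(1)=\mathrm{KL}(\mathcal L(T(Y))\,\|\,\mathcal L(X)),\qquad H'(t)=\mathbb E_{P_t}\Psi.$$

*Proof.* We have $\nabla\log L_t=\mathbb E[\beta\mid y]=\mathbb E[b\mid y]$ and $\partial_t\log L_t=\frac12\mathbb E[\beta'A\beta\mid y]$. By (5), (7) and $R_t^{-1}y=R_t^{-1}z+\beta$,
$$\sum_ib_iv_i=\operatorname{div}U-U'R_t^{-1}y=-\delta(U)-\beta'U.$$
Therefore
$$(\partial_t+v\cdot\nabla)\log L_t(y)=-\mathbb E_{Q_t}[\Psi\mid y].\tag{18}$$

By Theorem 3.1, $T_t(Y)$ has density $\varphi_t\cdot(L_0\circ T_t^{-1})$. With $\xi\sim N(0,R)$, the distance in (a) is thus
$$\frac12\,\mathbb E|L_1(T_1(\xi))-L_0(\xi)|\le\frac12\int_0^1\mathbb E\Big|\frac d{dt}L_t(T_t(\xi))\Big|\,dt.$$
Since $T_t(\xi)$ has density $\varphi_t$, (18) and Jensen's inequality give (a).

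The laws $P_t$ and $Q_t$ have the same conditional distribution of $\beta$ given $y$. So $H(t)$ is the relative entropy of their $y$-marginals:
$$H(t)=\mathbb E[\log L_0(Y)-\log L_t(T_t(Y))].$$
We may differentiate under the expectation, because $\beta$ is bounded and $v$ and $T_t$ grow at most linearly. Then (18) gives (b). ∎

**Lemma 2.** *Let $0<t\le1$ and $z\sim N(0,R_t)$. Let $U$ be a smooth bounded vector field with bounded Jacobian.*

*(a) $\mathbb E\,\delta(U)^2\le t^{-1}\mathbb E|U|^2+\mathbb E\operatorname{tr}\{(\nabla U)^2\}\le t^{-1}\mathbb E|U|^2+\mathbb E\|\nabla U\|_F^2$.*

*(b) If $\lambda>0$ and $\lambda\|\nabla U\|\le1/2$ everywhere, then*
$$\mathbb E\exp\big\{\lambda\delta(U)-\lambda^2\big(t^{-1}|U|^2+\|\nabla U\|_F^2\big)\big\}\le1.$$

*Proof.* Gaussian integration by parts gives the standard identity [14, Section 1.3]
$$\mathbb E\,\delta(U)^2=\mathbb E[U'R_t^{-1}U]+\mathbb E\operatorname{tr}\{(\nabla U)^2\}.$$
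Since $R_t\succeq tI$, (a) follows.

In (b), the map $z\mapsto z-\lambda U(z)$ is a diffeomorphism by the contraction principle. A change of variables gives
$$\mathbb E\Big[\exp\big\{\lambda U'R_t^{-1}z-\tfrac12\lambda^2U'R_t^{-1}U\big\}\det(I-\lambda\nabla U)\Big]=1.$$
For a matrix with $\|B\|\le1/2$, we have $|\operatorname{tr}B^k|\le2^{2-k}\|B\|_F^2$ for $k\ge2$. Hence
$$\log\det(I-B)=-\sum_{k\ge1}\frac{\operatorname{tr}B^k}{k}\ge-\operatorname{tr}B-\|B\|_F^2.$$
Taking $B=\lambda\nabla U$ proves (b). ∎

**Lemma 3.** *Assume (3) and (N2). Under every $Q_t$, the following hold.*

*(a) The variable $x_i$ is a function of $(y,\beta_{-i})$, and $\mathbb E[\beta_i\mid y,\beta_{-i}]=\bar b_i$. The function $\log\kappa_i$ is $M$-Lipschitz in $x_i$, and*
$$|\bar b_i|\le M\min(1,2\kappa_i),\qquad|\bar b_i'|\le2M^2\kappa_i,\qquad\mathbb E|\bar b_i|\le\epsilon M.$$

*(b) $\mathbb Ew_i\le3J/n$. If $0\le F\le1$ and $F\le8n^{-c_0}$ outside $[-\tau,\tau]$, then $\mathbb E[w_iF(x_i)]\le24\eta/n$.*

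*(c) For $i\ne j$ there is a function $\bar q_{ij}\in[0,1]$ of $(z_i,z_j,\beta_i)$ such that*
$$q_{ij}\le\bar q_{ij}+|m_{ii}|+|m_{ji}|,\qquad\mathbb E[w_i\bar q_{ij}]\le24\eta/n.$$

*Proof.* (a) We have $x_i=y_i-m_{ii}$. Given $(y,\beta_{-i})$, the law of $\beta_i$ is its prior tilted by $\exp(\beta_ix_i-\beta_i^2/2)$. This law has mean $\bar b_i$ and variance $\bar b_i'$. Its mass off zero is
$$\frac{\epsilon\ell_i}{1-\epsilon+\epsilon\ell_i}\le\min(1,2\kappa_i).$$
The claims follow from these facts, Jensen's inequality and $|\ell_i'|\le M\ell_i$.

(b) The density of $x_i$ is $(1-\epsilon+\epsilon\ell_i)\varphi$, and the part on $\{\sigma_i=1\}$ is $\epsilon\ell_i\varphi$. Hence, for $F\ge0$,
$$\mathbb E[w_iF(x_i)]\le3\int\min(\epsilon\ell_i,\epsilon^2\ell_i^2)F\varphi.$$
Taking $F=1$ gives the first claim. For the second, note that $\ell_i(x)\le e^{x^2/2}$ and $\int\ell_i\varphi=1$. So the integral over $[-\tau,\tau]$ is at most $\epsilon^2e^{\tau^2/2}\le n^{-1/2-\alpha}$. The rest is at most $8n^{-c_0}J/n$.

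(c) Let $\zeta=z_j-(R_t)_{ij}z_i$. It is independent of $(z_i,\beta)$ and has variance at most one. We have
$$y_i=x_i+m_{ii},\qquad y_j=(R_t)_{ij}x_i+\zeta+m_{ji}.$$
Put $d=(1-\rho)|x_i|-1$. Then
$$\langle y_i\rangle-\langle y_j\rangle\ge d-|\zeta|-|m_{ii}|-|m_{ji}|,$$
so the first inequality holds with $\bar q_{ij}=q(d-|\zeta|)$. By (8),
$$\mathbb E[\bar q_{ij}\mid z_i,\beta]\le2e^{-d_+^2/3}\le3e^{-(1-\rho)^2x_i^2/6}.$$
The left side is a function of $x_i$, and it is at most $3n^{-c_0}$ for $|x_i|>\tau$. Part (b) finishes the proof. ∎

**Lemma 4.** *Assume (3), (N2) and $\|R\|\le K$. Let the weights $\omega_{ij}\ge0$ have row and column sums at most $2K^2$. Let $V=\sum_{i\ne j}\omega_{ij}f_{ij}$, where $f_{ij}\in[0,B]$ is a function of $(z_i,z_j,\beta_i,\beta_j)$. Then, with $C_2=4K^3/(1-\rho)$,*
$$\log\mathbb Ee^{\lambda V}\le\lambda e^{C_2\lambda B}\,\mathbb EV\qquad(\lambda>0).$$

*Proof.* We use two known inequalities. Each states that
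$$\mathbb E\prod_lF_l^{c_l}\le\prod_l(\mathbb EF_l)^{c_l}\tag{19}$$
for nonnegative functions $F_l$ and positive weights $c_l$.

* *Geometric Brascamp–Lieb inequality* [3]. Each $F_l$ is a function of $\Pi_l\xi$, where $\xi$ is standard Gaussian and the $\Pi_l$ are orthogonal projections with $\sum_lc_l\Pi_l\preceq I$. The usual form has equality in this condition. It implies ours by adding rank-one projections with constant functions.
* *Finner's inequality* [7]. Each $F_l$ depends on a subset of a family of independent variables. For each variable, the weights of the subsets containing it sum to at most one.

Write $z=R_t^{1/2}\xi$. Let $\Pi_{ij}$ project onto the span of columns $i$ and $j$ of $R_t^{1/2}$. Then $(z_i,z_j)$ is a function of $\Pi_{ij}\xi$, and $|\Pi_{ij}\xi|^2\le(z_i^2+z_j^2)/(1-\rho)$. Therefore
$$\sum_{i\ne j}\omega_{ij}|\Pi_{ij}\xi|^2\le\frac{4K^2}{1-\rho}|z|^2\le C_2|\xi|^2.$$
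The weights $c_{ij}=\omega_{ij}/C_2$ thus satisfy both conditions. Apply (19) first in $z$, given $\beta$, and then in $\beta$:
$$\log\mathbb Ee^{\lambda V}\le\sum_{i\ne j}c_{ij}\log\mathbb Ee^{C_2\lambda f_{ij}}\le\sum_{i\ne j}c_{ij}\,C_2\lambda e^{C_2\lambda B}\,\mathbb Ef_{ij}.$$
This is the claimed bound. ∎

**Lemma 5.** *Let $s\in[-1,2]$, and compute $S_{n,s}$ from $X$. There are absolute constants $c,C>0$ with the following properties.*

*(a) Under $H_0$, $P(S_{n,s}>3\lambda)\le C\log(n\lambda)/\lambda^2$ for $\lambda\ge1$.*

*(b) Assume (3) with $G_1=\dots=G_n$ and $J\ge1$. For $n\ge n_0(\alpha)$,*
$$P\big(S_{n,s}<c\sqrt{J/\log n}\,\big)\le\exp(-cJ/\log n).$$

*Proof.* The function $\mathcal D_s$ and its first derivative in $x$ vanish at $x=y$, and
$$\partial_x^2\mathcal D_s=\frac1y\Big(\frac xy\Big)^{s-2}+\frac1{1-y}\Big(\frac{1-x}{1-y}\Big)^{s-2}.$$
For $y\le x\le1/2$, this lies between $y^2/x^3$ and $9/y$. Integrating twice gives
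$$\sqrt n\,\frac{x-y}{\sqrt x}\le f_s(x,y)\le3\sqrt n\,\frac{x-y}{\sqrt y}.\tag{20}$$
Let $\hat N(u)$ be the number of p-values at most $u$.

(a) We have $P\{p_{(1)}\le1/(n\lambda^2)\}\le\lambda^{-2}$. Cover $[1/(n\lambda^2),1/2]$ by $O(\log(n\lambda))$ dyadic intervals. The process $(\hat N(u)-nu)/(1-u)$ is a martingale. By Kolmogorov's inequality, on each interval the probability that $\hat N(u)-nu>\lambda\sqrt{nu}$ somewhere is at most $4/\lambda^2$. Now use (20).

(b) Write $\ell=\ell_1$ and $\bar\ell(x)=\{\ell(x)+\ell(-x)\}/2$. Then $\bar\ell$ is strictly increasing in $|x|$, and $\ell\le2\bar\ell$. Put
$$\Gamma(h)=\int_{\{\epsilon\bar\ell>h\}}\epsilon\bar\ell\varphi\ \le\ \epsilon.$$
Then
$$J\le4n\int_0^1\Gamma(h)\,dh\le16n\epsilon^2+4n\int_{4\epsilon}^1\Gamma(h)\,dh.$$
We have $n\epsilon^2\to0$ and $\epsilon\ge J/n\ge1/n$. So some $h\in[4\epsilon,1]$ satisfies $nh\Gamma(h)\ge c'J/\log n$, for an absolute $c'>0$.

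The set $\{\epsilon\bar\ell>h\}$ consists of the points whose two-sided p-value is below some $u$, and $u\le\Gamma(h)/h\le1/4$. Its probability under the alternative is $u^+=(1-\epsilon)u+\Gamma(h)$. We have $u^+-u\ge3\Gamma(h)/4$ and $u^+\le2\Gamma(h)/h$. Hence
$$\Theta:=\frac{n(u^+-u)^2}{u^+}\ge\frac{9c'}{32}\,\frac J{\log n}.$$

By Chernoff's bound, $\hat N(u)\ge i:=\lceil n(u+u^+)/2\rceil$ except with probability $e^{-\Theta/8}$. Since $u^+\le1/4+\epsilon$, we have $i\le n/2$ for large $n$. On this event $p_{(i)}\le u$, and (20) gives $S_{n,s}\ge\sqrt\Theta/2$. ∎
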